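# The Limits of Online Super Learning from Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

The online super learner of van der Laan and Lendle (2014) fits the residuals of each new batch of $m$ observations and adds the $k$-th fit to the current estimator with weight $1/k$. Its theoretical properties were left open. We determine the best performance of this scheme in Gaussian regression when the batch fits have bounded second moment. The fits may otherwise be arbitrary measurable functions of the covariates and residuals.

Over a Hölder ball of smoothness $\beta$ in dimension $d$, with design density bounded above and below, we find the minimax rate for every batch size and every nonincreasing sequence of weights. With weights $1/k$ and fixed $m$, the mean squared error is of order $(\log n)^{-4\beta/d}$. The lower bound also holds for logistic offsets if the fits are mean-square Lipschitz in the offset.

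Further smoothness does not help. In the Gaussian model with weights $1/k$ and fixed $m$, the exponent of convergence in a $p$-dimensional model is at most of order $\sqrt{m/p}$, and this order is attained. No polynomial mean-square rate is therefore possible over any infinite-dimensional closed convex class.

Finally, we feed these learners, with weights $1/k$, into the online one-step estimator of $E[E(Y\mid W)^2]$. It can be made uniformly efficient over the Hölder ball if and only if $\beta>d/2$ and $m\log^2n/n^{d/(4\beta)}\to\infty$.

## 1 Introduction

Van der Laan and Lendle (2014), henceforth VL, construct efficient estimators from $n=mK$ observations arriving in $K$ batches of fixed size $m$. Their efficiency theorems take online nuisance estimators as input and require a second order remainder to be $o_P(n^{-1/2})$.

To supply nuisance estimators without a parametric model, their Section 6 proposes an online super learner. A library of algorithms is applied to the new batch with the current estimator as offset. Cross-validation combines the fits, and the result is averaged into the current estimator. The weights $1/k$ control the variance. The hope is that repeated fitting of residuals removes the bias, as it does for parametric stochastic gradient descent. VL leave the analysis to future work in their Section 11.

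This article shows how much bias such a scheme can remove. Suppose the batch fits have second moment at most $B^2$ and the weights sum to $\Gamma$. Our basic inequality says, roughly, that the final estimator cannot resolve a family of functions whose local entropy exceeds $mB^2\Gamma^2$, however many batches it has seen. For the weights of VL this is of order $m\log^2K$. We construct a learner that meets the bound over Hölder balls, and we derive the batch size needed for efficient inference in an example.

### 1.1 Organization of article

Section 2 defines the learners. Section 3 proves the entropy bound, and Section 4 derives the minimax rate. Section 5 treats parametric models and general convex classes. Section 6 applies the results to the online one-step estimator, and Section 7 is a discussion. The proof for Section 5 is in the Appendix.

### 1.2 Review of literature on online regression

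Benkeser et al. (2018) prove oracle results for a different online super learner, which selects among separately maintained online algorithms. These results do not cover the scheme above, which is closer to stochastic gradient boosting (Friedman, 2002). Guarantees for boosting on streams, such as those of Hu et al. (2017), assume that the weak learners have a positive edge.

For particular recursions, rapidly decreasing steps are known to slow convergence. See Murata (1998) and Jentzen and von Wurstemberger (2018) in finite dimension, and Ying and Pontil (2008) for kernels. Larger steps give optimal nonparametric rates (Dieuleveut and Bach, 2016; Zhang and Simon, 2022). Our upper bound adapts the sieve algorithm of Zhang and Simon.

Shang and Cheng (2017) find limits on the number of batches when independent spline fits are averaged. Zhang and Simon (2022) and Quan and Lin (2022) prove lower bounds under memory constraints. Raginsky and Rakhlin (2011) and Kobayashi and Dechant (2026) study how quickly stochastic optimization acquires information.

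To our knowledge, no earlier lower bound gives these rates for arbitrary nonlinear updates with feedback and an infinite-dimensional state stored exactly. Our proofs borrow Maurey's sampling argument (Pisier, 1981), randomized telescoping sums (Rhee and Glynn, 2015), and the Gibbs kernels of rate distortion theory (Berger, 1971).

## 2 Formulation of the online learning problem

We observe independent copies of $O=(W,Y)\sim P_\theta$. Here $W\sim\mu$ takes values in a standard Borel space, and $\theta$ belongs to a class $\Theta\subset L^2(\mu)$. Write $\|\cdot\|$ for the norm of $L^2(\mu)$.

In the *Gaussian model*, $Y=\theta(W)+\varepsilon$ with $\varepsilon\sim N(0,1)$ independent of $W$. In the *logistic model*, $Y$ is binary with conditional log odds $\theta(W)$. In both,

$$\mathrm{KL}(P_\theta\,\|\,P_{\theta'})\le\tfrac12\|\theta-\theta'\|^2. \tag{1}$$

The batch $\mathbf O_k$ consists of $m$ observations and an independent random seed. Fix deterministic weights $1=\gamma_1\ge\gamma_2\ge\dots>0$, and put $\Gamma_{j,K}=\sum_{j<k\le K}\gamma_k$. A learner starts from $Q_0=0$ and sets

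$$Q_k=Q_{k-1}+\gamma_kh_k,\qquad h_k=H_k(\mathbf O_k,Q_{k-1})\in L^2(\mu). \tag{2}$$

The measurable rule $H_k(\mathbf O_k,Q)$ uses the offset $Q$ only through its values $Q(W_i)$ in the batch. For $B\ge1$, consider three conditions.

- **(M)** $E_\theta\|h_k\|^2\le B^2$ for all $k\ge2$ and $\theta\in\Theta$.
- **(R)** $H_k(\mathbf O_k,Q)$ depends only on the *residual batch*, which consists of the pairs $(W_i,Y_i-Q(W_i))$ and the seed.
- **(S)** $E_\theta\|H_k(\mathbf O_k,Q)-H_k(\mathbf O_k,Q')\|^2\le B^2\|Q-Q'\|^2$ for all $k\ge2$, $\theta\in\Theta$ and fixed $Q,Q'$.

**Definition 1** *A residual learner with bound $B$ is a learner in the Gaussian model satisfying (M) and (R). A stable offset learner with bound $B$ is a learner in either model satisfying (M) and (S).*

The linear scheme of VL is (2) with $\gamma_k=1/k$, where $h_k$ is a cross-validated convex combination of regressions of the residuals on $W$. Cross-validated squared error is a function of the residual batch, so (R) holds for every such library. Condition (M) holds, for example, if the candidate fits are bounded by $B$. It makes precise the premise that each batch contributes a fit of bounded variance.

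The logistic scheme of VL, with candidates combined on the logit scale, also has the form (2). For that scheme (S) is an additional assumption. Conditions (R) and (S) serve to stop a learner from writing past data into remote digits of its fit and reading them back; compare Abbe et al. (2021).

We use one standard fact about mutual information. If a $\sigma$-field $\mathcal F$ contains $(X,T)$, and $\nu_T$ is any law that depends only on $T$, then

$$I(X;T'\mid T)\le E\,\mathrm{KL}\big(\mathrm{law}(T'\mid\mathcal F)\,\|\,\nu_T\big). \tag{3}$$

We call $\nu_T$ the reference law and the right side the cost of $T'$.

## 3 An entropy bound for online super learning

**Theorem 1**

**Definitions:** *Let $\theta_1,\dots,\theta_M\in\Theta$ have pairwise distances in $[\delta,A\delta]$, where $0<\delta\le1$. Let $C_A=25600(A^2+1)$.*

**Assumptions:** *The learner is a residual or stable offset learner with bound $B$. For some $1\le j\le K$,*

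$$\log M\ge C_A\big(1+mj\delta^2+mB^2\Gamma_{j,K}^2\big). \tag{4}$$

**Conclusion:** *If $\theta$ is uniform on $\{\theta_1,\dots,\theta_M\}$, then*

$$P\big(\|Q_k-\theta\|\ge\delta/4\big)\ge\tfrac12\qquad\text{for each }1\le k\le K.$$

*The same holds with $Q_k$ replaced by its image under any fixed 1-Lipschitz map of $L^2(\mu)$.*

### 3.1 Simulating the learner from a few batches

The idea is to reconstruct the trajectory from a random subset of the batches. A revealed batch says little about $\theta$, because the reconstruction so far already predicts its law.

**Lemma 1** *In the setting of Theorem 1, let $\rho=\delta/8$ and $\Gamma=\Gamma_{j,K}$. There are a random transcript $T$ and functions $\tilde Q_1,\dots,\tilde Q_K$ of $T$ such that*

$$\max_{k\le K}E\|Q_k-\tilde Q_k\|^2\le\rho^2,\qquad I(\theta;T)\le(A^2+1)\big(mj\delta^2+6400\,mB^2\Gamma^2\big).$$

**Proof.** Put $\pi_k=1$ for $k\le j$, and $\pi_k=\min\{1,100B^2\Gamma\gamma_k/\rho^2\}$ for $j<k\le K$. The indices with $\pi_k=1$ form an initial segment, and

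$$\sum_k\pi_k\le j+\frac{6400B^2\Gamma^2}{\delta^2},\qquad\sum_{k:\pi_k<1}\frac{100B^2\gamma_k^2}{\pi_k}\le\rho^2. \tag{5}$$

Let $V_1,\dots,V_K$ be independent uniform variables on $(0,1)$, independent of $\theta$ and the data. Entry $k$ of the transcript always contains $V_k$. We set $\tilde Q_0=0$ and $\tilde Q_k=\tilde Q_{k-1}+\gamma_k\hat h_k$. The function $\hat h_k$ will be computable from the first $k$ entries and will have three properties.

(a) Its conditional mean given $\theta$, the data and $V_1,\dots,V_{k-1}$ is $h_k$. If $\pi_k=1$, then $\hat h_k=h_k$.

(b) If $\pi_k<1$, then $E\|\hat h_k\|^2\le100B^2/\pi_k$.

(c) Entry $k$ costs at most $(A^2+1)\pi_km\delta^2$ in (3), where $\mathcal F$ is generated by $\theta$ and the entire past.

By (a), the errors $\gamma_k(\hat h_k-h_k)$ are orthogonal. So (b) and (5) give the accuracy claim, while (c), (5) and the chain rule give the information claim. We construct the entries inductively. At step $k$ we may therefore assume that $\Delta=Q_{k-1}-\tilde Q_{k-1}$ satisfies $E\|\Delta\|^2\le\rho^2$.

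*Residual learners.* Reveal the residual batch if $V_k\le\pi_k$, and put $\hat h_k=1\{V_k\le\pi_k\}h_k/\pi_k$. Properties (a) and (b) are immediate. Given $\mathcal F$, the residual pairs have law $P^m_{\theta-Q_{k-1}}$. With reference law $P^m_{\theta_1-\tilde Q_{k-1}}$, (1) bounds the cost by $\pi_km(A^2\delta^2+\rho^2)$.

*Stable offset learners.* If $\pi_k=1$, reveal $\mathbf O_k$. All earlier batches were also revealed, so $h_k$ is computable. With reference law $P_{\theta_1}^m$, the cost is at most $mA^2\delta^2/2$.

If $\pi_k<1$, define offsets

$$Q^{(0)}=\tilde Q_{k-1},\qquad Q^{(\ell)}=\tilde Q_{k-1}+\rho2^{-\ell}\lfloor2^\ell\Delta/\rho\rfloor\quad(\ell\ge1).$$

Put $g_0=H_k(\mathbf O_k,Q^{(0)})$ and $g_\ell=H_k(\mathbf O_k,Q^{(\ell)})-H_k(\mathbf O_k,Q^{(\ell-1)})$. The offsets are $\mathcal F$-measurable, so (M) and (S) give

$$E\|g_0\|^2\le4B^2,\qquad E\|g_\ell\|^2\le9B^2\rho^24^{-\ell}\quad(\ell\ge1),$$

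and $\sum_\ell g_\ell=h_k$ in mean square. Let $\pi_{k,0}=\pi_k$ and $\pi_{k,\ell}=\pi_k\rho^22^{-\ell}$, and define the almost surely finite sum

$$\hat h_k=\sum_{\ell\ge0}1\{V_k\le\pi_{k,\ell}\}\,g_\ell/\pi_{k,\ell}.$$

Minkowski's inequality gives

$$(E\|\hat h_k\|^2)^{1/2}\le B\pi_k^{-1/2}\Big(2+3\sum_{\ell\ge1}2^{-\ell/2}\Big)\le10B\pi_k^{-1/2}.$$

This proves (b) and justifies taking expectations termwise in (a).

To make $\hat h_k$ computable, reveal $\mathbf O_k$ if $V_k\le\pi_k$. For each $\ell\ge1$ with $V_k\le\pi_{k,\ell}$, also reveal the $m$ integers $\lfloor2^\ell\Delta(W_i)/\rho\rfloor$. The batch costs at most $\pi_kmA^2\delta^2/2$.

For an integer at level one, use the reference law proportional to $e^{-|z|}$. Its expected code length is at most $4$, since $E|\Delta(W_i)|\le\rho$. Each later level adds one binary digit per observation. As $V_k$ is independent of the integers, together they cost at most $3\pi_km\rho^2$. This proves (c). □

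### 3.2 Proof of Theorem 1

By Fano's inequality, Lemma 1 and (4),

$$P\big(\|\tilde Q_k-\theta\|<\delta/2\big)\le\frac{I(\theta;T)+\log2}{\log M}\le\frac14.$$

By Markov's inequality, $P(\|Q_k-\tilde Q_k\|\ge\delta/4)\le1/4$. The triangle inequality proves the first claim. For the second, apply the Lipschitz map to both $Q_k$ and $\tilde Q_k$. □

## 4 The minimax rate over Hölder balls

**Theorem 2**

**Definitions:** *Let $b=\beta/d>0$, $n=mK$, and*

$$N_K=\min_{1\le j\le K}\Big\{(mj)^{1/(1+2b)}+m\Gamma_{j,K}^2\Big\}.$$

**Assumptions:** *$\Theta$ is the unit ball of the Hölder space of order $\beta$ on $[0,1]^d$. The law $\mu$ has a density $f$ with $1/L\le f\le L$.*

**Conclusion:**

1. *Every residual or stable offset learner with bound $B$ satisfies $\sup_\theta E_\theta\|Q_K-\theta\|^2\ge cN_K^{-2b}$.*
2. *There is a residual learner with bound $1$, using neither $f$ nor $K$, such that $\sup_\theta E_\theta\|Q_K-\theta\|^2\le CN_K^{-2b}$ for all $K$.*
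3. *If $\gamma_k=1/k$, then*

$$N_K\asymp m\log^2\Big(1+\sqrt{n^{1/(1+2b)}/m}\Big). \tag{6}$$

*The constants depend only on $(\beta,d,L)$ and, in part 1, on $B$.*

With weights $1/k$, the usual rate $n^{-2\beta/(2\beta+d)}$ is thus attainable exactly when $m\gtrsim n^{d/(2\beta+d)}$. For fixed $m$ the rate is $(\log n)^{-4\beta/d}$.

The theorem also says how far the weights must change. Fix $m$ and take $\gamma_k=k^{-a}$ with $0\le a<1$. Separating the cases $j\ge K/2$ and $j<K/2$ gives

$$N_K\asymp K^{\min\{1/(1+2b),\,2-2a\}}.$$

So residual learners can attain the usual rate if and only if $a\le1-d/(4\beta+2d)$. They can attain root mean squared error $o(n^{-1/4})$ if and only if $\beta>d/2$ and $a<1-d/(8\beta)$.

### 4.1 Proof of the lower bound

For large $N$, place disjoint smooth bumps of height $cN^{-b}$ on a grid of about $N$ cubes. The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) gives a subset of $\Theta$ with $\log M\ge cN$ and pairwise distances in $[\delta,A\delta]$. Here $\delta\asymp N^{-b}$ and $A$ is a constant.

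Take $N=C'N_K$, and let $j$ attain the minimum defining $N_K$. The right side of (4) is at most $CB^2N_K$, uniformly in $C'\ge1$. Hence (4) holds for large $C'$, and Theorem 1 gives risk at least $\delta^2/32$. □

### 4.2 A learner attaining the bound

In this subsection, norms and projections refer to Lebesgue measure. This changes risks only by constant factors.

For real $J\ge1$, take the finest regular dyadic partition with at most $J$ cubes. Let $\Pi_J$ be the projection onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on this partition. These spaces are nested. The projection kernel satisfies $\Pi_J(w,w)\le CJ$, and $\|\theta-\Pi_J\theta\|^2\le CJ^{-2b}$.

*The first batch.* Put $J_1=m^{1/(1+2b)}$. On each cube, let $\phi$ be a vector of orthonormal basis polynomials. Fit least squares if $m^{-1}\sum_i\phi(W_i)\phi(W_i)^\top$ has smallest eigenvalue at least $1/(2L)$, and fit zero otherwise.

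By Chebyshev's inequality, the second case has probability at most $CJ_1/m$. In the first case, the coefficients differ from those of $\Pi_{J_1}\theta$ by at most

$$2L\Big|m^{-1}\sum_i\phi(W_i)\{Y_i-\Pi_{J_1}\theta(W_i)\}\Big|.$$

Summing second moments over the cubes gives

$$E\|Q_1-\theta\|^2\le C(J_1/m+J_1^{-2b})\le CJ_1^{-2b}.$$

*Later batches.* Let $c_1$ be a small constant. Writing $J=J_{k-1}$, set

$$\eta_k=c_1\min\{\gamma_k\sqrt{m/J},\ mJ^{-1-2b}\},\qquad J_k=J\Big(1+\frac{\eta_k}{8bL}\Big),$$

$$Q_k=Q_{k-1}+\eta_kg_k,\qquad g_k=\frac1m\sum_{i\in\text{batch }k}\{Y_i-Q_{k-1}(W_i)\}\,\Pi_J(W_i,\cdot).$$

Condition (R) holds. Since $J\ge J_1\ge1$, we have $\eta_k\le c_1$ and $\eta_kJ/m\le c_1J^{-2b}\le c_1$.

Let $r=\theta-Q_{k-1}$. Nestedness gives $r-\Pi_Jr=\theta-\Pi_J\theta$. Conditionally on the past, $Eg_k=\Pi_J(fr)$, and therefore

$$\langle r,Eg_k\rangle\ge\frac{\|r\|^2}{2L}-CJ^{-2b},\qquad E\|g_k\|^2\le C\|r\|^2+\frac{CJ}{m}(1+\|r\|^2).$$

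For small $c_1$, the risk $e_k=E\|Q_k-\theta\|^2$ consequently satisfies

$$e_k\le\Big(1-\frac{\eta_k}{2L}\Big)e_{k-1}+C_2\eta_kJ^{-2b}.$$

Choose $C_3\ge4LC_2$ large enough that $e_1\le C_3J_1^{-2b}$. Neither constant depends on $c_1$. If $e_{k-1}\le C_3J^{-2b}$, then

$$e_k\le C_3J^{-2b}\Big(1-\frac{\eta_k}{4L}\Big)\le C_3J_k^{-2b}.$$

This bound thus holds for all $k$. Since $J^{-2b}\le J/m$, we also get $E\|h_k\|^2\le C(\eta_k/\gamma_k)^2J/m\le Cc_1^2$. So (M) holds with $B=1$ when $c_1$ is small.

*Growth of the sieve.* It remains to show $J_K\ge cN_K$. Put $s_k=\sqrt{J_k}$ and $u=ms_K^{-1-4b}$. Then $s_1\ge u$, and

$$s_k-s_{k-1}\ge c\min\{\sqrt m\,\gamma_k,\ u\}\qquad(2\le k\le K).$$

Let $j\le K$ be the last index with $\sqrt m\,\gamma_j>u$, or $j=1$ if there is none. Summing gives $s_K\ge c(ju+\sqrt m\,\Gamma_{j,K})$. Hence $J_K^{1+2b}\ge cmj$ and $J_K\ge cm\Gamma_{j,K}^2$. □

### 4.3 Proof of (6)

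Put $y=n^{1/(1+2b)}/m$ and $x=\log(K/j)$. For weights $1/k$ we have $\Gamma_{j,K}\asymp x$. The quantity minimized in $N_K$ is therefore of order $m(ye^{-x/(1+2b)}+x^2)$.

If $y\le e$, its minimum is of order $my$, and $j=K$ achieves this order. If $y>e$, then either $x\ge\frac12\log y$ or $ye^{-x/(1+2b)}\ge\sqrt y$. This gives the lower bound $cm\log^2y$. The choice $j=\lceil m^{2b}\rceil\le K$ gives the matching upper bound. □

## 5 Parametric models and general convex classes

The heuristic of VL rests on the behavior of stochastic gradient descent in parametric models. The next theorem shows that the parametric rate persists only up to dimension of order $mB^2$.

**Theorem 3**

**Definitions:** *For $p\ge1$, let $v=B\sqrt{m/p}$. A $p$-dimensional ball is a ball of positive radius in a $p$-dimensional affine subspace of $L^2(\mu)$.*

**Assumptions:** *The model is Gaussian, $\gamma_k=1/k$, and $m$ and $B$ are fixed.*

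**Conclusion:**

1. *If $\Theta$ contains a $p$-dimensional ball, then every residual learner with bound $B$ satisfies*
$$\liminf_{K\to\infty}K^{\min\{1,600v\}}\sup_{\theta\in\Theta}E_\theta\|Q_K-\theta\|^2>0.$$
2. *Let $B\ge2$, and let $\Theta$ be the unit ball spanned by orthonormal $\phi_1,\dots,\phi_p$ with $\sum_i\phi_i^2\equiv p$. Then some residual learner with bound $B$ has maximal risk $O(K^{-\min\{1,v/3\}})$.*
3. *Let $\Theta$ be closed, convex and infinite-dimensional. For any residual learner with bound $B$, the set of $\theta$ at which $E_\theta\|Q_K-\theta\|^2=O(K^{-a})$ for some $a>0$ is meagre in $\Theta$.*

Part 2 covers histograms with $p$ equiprobable cells. By Baire's theorem, part 3 yields a single function that is learned at no polynomial rate. This holds even if $\Theta$ consists of analytic functions.

Theorem 1 works at one resolution and says nothing when $p$ is fixed and $K\to\infty$. The proof of Theorem 3, given in the Appendix, follows the error through a range of resolutions.

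## 6 Example: Online one-step estimation of the second moment of a regression

Let $\Psi(P)=E_P[E_P(Y\mid W)^2]$, the nonlinear part of the explained variance. In the Gaussian model its value is $\psi=\|\theta\|^2$. Its nonparametric efficient influence curve is

$$D^*(O)=2Y\theta(W)-\theta(W)^2-\psi.$$

Use the first batch only for initialization, as VL permit, and put $n'=n-m$. Their online one-step estimator is

$$\psi_K=\frac1{n'}\sum_{k=2}^K\sum_{i\in\text{batch }k}\big\{2Y_iQ_{k-1}(W_i)-Q_{k-1}(W_i)^2\big\}.$$

**Theorem 4**

**Definitions:** *Let $\mathcal E_K=\psi_K-\psi-\frac1{n'}\sum_{i>m}D^*(O_i)$. Along a sequence of pairs $(m,K)$ with $K\to\infty$, call $\psi_K$ uniformly efficient if $\sqrt n\,\mathcal E_K\to0$ in probability, uniformly in $\theta\in\Theta$.*

**Assumptions:** *The model is Gaussian, $\Theta$ and $\mu$ are as in Theorem 2, and $\gamma_k=1/k$. Learners are residual or stable offset learners with a fixed bound $B$.*

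**Conclusion:** *Some choice of learners makes $\psi_K$ uniformly efficient if and only if*

$$\beta>d/2\qquad\text{and}\qquad\frac{m\log^2n}{n^{d/(4\beta)}}\to\infty. \tag{7}$$

*If $m$ and the learner are fixed, then for all $\theta$ outside a meagre subset of $\Theta$, the error $\psi_K-\psi$ is not $O_P(n^{-a})$ for any $a>0$.*

### 6.1 Proof of Theorem 4

With $\Delta_k=Q_k-\theta$, direct calculation gives

$$n'\mathcal E_K=\sum_{k=2}^K\sum_{i\in\text{batch }k}\big\{2\varepsilon_i\Delta_{k-1}(W_i)-\Delta_{k-1}(W_i)^2\big\}. \tag{8}$$

*Upper bound.* Use the learner of Section 4.2. Since $\log(1+x)/x$ decreases, (6) gives $N_k\ge c(k/K)^{1/(1+2b)}N_K$ for $k\le K$. The average $\bar e$ of $E\|\Delta_k\|^2$ over $1\le k<K$ is therefore at most $CN_K^{-2b}$. By (8) and $N_K\le n^{1/(1+2b)}$,

$$E|\mathcal E_K|\le\bar e+2\sqrt{\bar e/n'}\le CN_K^{-2b}.$$

*Lower bound.* Draw $\theta$ uniformly from the packing of Section 4.1, so that $\delta\asymp N_K^{-b}$. Let $\bar Q_k$ be $Q_k$ truncated to $[-1,1]$. Let $U$ be the average of $\|\bar Q_k-\theta\|^2$ over $1\le k<K$.

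By Theorem 1, the fraction of these $k$ with $\|\bar Q_k-\theta\|\ge\delta/4$ has mean at least $1/2$. This fraction is thus at least $1/4$ with probability at least $1/3$. Hence $P(U\ge\delta^2/64)\ge1/3$.

Pointwise, $|\bar Q_k-\theta|\le\min\{|\Delta_k|,2\}$. For a fresh observation, conditionally on $\theta$ and the past,

$$Ee^{\{2\varepsilon\Delta_k(W)-\Delta_k(W)^2\}/4}=Ee^{-\Delta_k(W)^2/8}\le e^{-\|\bar Q_k-\theta\|^2/16}.$$

Iterating gives $E\exp(n'\mathcal E_K/4+n'U/16)\le1$. So $\mathcal E_K\le12/n'-U/4$ except with probability $e^{-3}$. Some $\theta$ in the packing therefore satisfies

$$P_\theta\big(\mathcal E_K\le12/n'-\delta^2/256\big)\ge\tfrac14. \tag{9}$$

Since $n'\delta^2\to\infty$, the two bounds show that uniform efficiency is attainable exactly when $N_K/n^{1/(4b)}\to\infty$.

*Equivalence with (7).* Necessity follows from $N_K\le C\min\{n^{1/(1+2b)},m\log^2n\}$. For sufficiency, choose $t$ with $1/(4b)<t<1/(1+2b)$. By (6), $N_K\asymp m\log^2n$ if $m\le n^t$, and $N_K\ge cn^t$ otherwise.

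*Fixed $m$.* For an integer $q\ge2$, let

$$F_q=\big\{\theta\in\Theta:\ P_\theta(|\psi_K-\psi|>K^{-1/q})\le1/5\text{ for all }K\ge q\big\}.$$

The union of these sets contains every $\theta$ with a polynomial rate. Each $F_q$ is closed, by Fatou's lemma and the continuity of $\theta\mapsto P_\theta^n$ in total variation.

Suppose $F_q$ has a relative interior point $\theta_*$. For a fixed small $t>0$, it contains the shrunken packing $\{(1-t)\theta_*+t\theta_a\}$ for every $K$. Condition (4) still holds, so (9) holds with $t\delta$ in place of $\delta$. Now $\delta^2\asymp(\log K)^{-4b}$, while the empirical mean of $D^*$ is uniformly $O_P(K^{-1/2})$. For large $K$ this contradicts the definition of $F_q$. So each $F_q$ is nowhere dense. □

## 7 Discussion

Our results do not contradict the efficiency theorems of VL. They show, in an example, that online super learning with weights $1/k$, a fixed batch size and residual fits of bounded second moment cannot supply the nuisance estimators those theorems need. No enlargement of the library within these conditions changes this. The batches must grow or the updates must be larger, and Theorems 2 and 4 say by how much.

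Several questions remain. In the logistic model we have proved only lower bounds, and (S) can fail for discontinuous selection rules. Learners that carry a separate state between batches, or that use the whole offset function as a covariate, fall outside (2). For the counterfactual mean, the remainder involves two different nuisance errors and may cancel, so Theorem 4 does not transfer directly. Finally, we have not tried to close the gap between the constants $1/3$ and $600$ in Theorem 3.

## Appendix

For the lower bound in Theorem 3, write the points of the ball as $\theta=\theta_*+\sum_{i\le p}t_i\phi_i$ with orthonormal $\phi_i$. Give $t$ a smooth prior on a small cube, vanishing on the boundary, whose Fisher information has finite trace $\mathcal I_0$.

We use the van Trees inequality (Gill and Levit, 1995). In a smooth experiment with Fisher information $\mathcal I(t)$, every estimator satisfies

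$$E|\hat t-t|^2\ge\frac{p^2}{\mathcal I_0+E\operatorname{tr}\mathcal I(t)}. \tag{10}$$

Let $R_k=\theta-Q_k$ and $\|X\|_2=(E\|X\|^2)^{1/2}$, where the expectation includes the prior. By (M), either $\|R_k\|_2$ is finite for all $k\ge1$, or the lower bound is trivial. Define the rate distortion function

$$\mathcal R_k(\rho)=\inf\{I(R_k;Z):\ \|R_k-Z\|_2\le\rho\}.$$

It is finite and nonincreasing for $\rho>0$, and it vanishes when $\rho\ge\|R_k\|_2$. The first lemma turns a description of a late error into a description of an earlier one.

**Lemma 2** *Let $1\le j<l$, $\Gamma=\Gamma_{j,l}$ and $\sigma^2=B^2\sum_{j<k\le l}\gamma_k^2$. For $\rho,a>0$, put $\tau=\sqrt{\rho^2+a^2}+\sigma$. Then*

$$\mathcal R_j(\tau)\le\mathcal R_l(\rho)+\frac{mB^2\Gamma^2\tau^2}{2a^2}.$$

**Proof.** Take $Z$ with $\|R_l-Z\|_2\le\rho$, generated from $R_l$ by independent randomization. Put $\kappa=B^2\Gamma/a^2$ and $\mathbf R=(R_j,\dots,R_l)$.

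Given $(\mathbf R,Z)$, and independently for each $j<k\le l$, draw a Poisson$(\kappa\gamma_k)$ number of fresh residual batches from $P^m_{R_{k-1}}$, with fresh seeds. Let $S_k$ be $\kappa^{-1}$ times the sum of the fits of $H_k$ on these batches.

By (R), the conditional mean $\bar h_k$ of $h_k$ given $\theta$ and the past is a function of $R_{k-1}$. The conditional mean of $S_k$ is $\gamma_k\bar h_k$, and

$$\sum_kE\|S_k-\gamma_k\bar h_k\|^2\le B^2\Gamma/\kappa=a^2.$$

With $Z_k=Z+\sum_{k<i\le l}S_i$, we have

$$R_k-Z_k=(R_l-Z)+\sum_{k<i\le l}(\gamma_i\bar h_i-S_i)+\sum_{k<i\le l}\gamma_i(h_i-\bar h_i).$$

The first two terms are orthogonal. The third is a martingale sum of norm at most $\sigma$. For $k>j$, its norm remains at most $\sigma$ after adding $\gamma_kh_k$, which is orthogonal to it. Hence $\|R_j-Z_j\|_2\le\tau$, and $\|R_{k-1}-Z_k\|_2\le\tau$ for $j<k\le l$.

Now reveal $Z$, followed by the fresh batches in decreasing order of $k$. At step $k$, use the same Poisson law for the count and the reference law $P^m_{Z_k}$ for each batch. By (1) and (3),

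$$I(R_j;Z_j)\le I(\mathbf R;Z)+\sum_k\kappa\gamma_k\frac{m\tau^2}{2}=I(R_l;Z)+\frac{mB^2\Gamma^2\tau^2}{2a^2}.$$

Take the infimum over $Z$. □

The second lemma says that, below the statistical noise level, halving the distortion costs order $p$ nats.

**Lemma 3** *If $8\rho^2(pmk+\mathcal I_0)\le p^2$, then $\mathcal R_k(2\rho)\le\mathcal R_k(\rho)-p/4$.*

**Proof.** Take $Z$ with law $\nu$ such that $\|R_k-Z\|_2\le\rho$ and $I=I(R_k;Z)<\infty$. For $\lambda\ge0$, draw $Z_\lambda$ given $R_k$ from the law proportional to $e^{-\lambda\|R_k-z\|^2}\nu(dz)$. Put

$$D(\lambda)=E\|R_k-Z_\lambda\|^2,\qquad F(\lambda)=-E\log\int e^{-\lambda\|R_k-z\|^2}\nu(dz).$$

The Gibbs variational principle gives $F(\lambda)\le I+\lambda\rho^2$. With $\nu$ as reference law, it follows that

$$0\le I(R_k;Z_\lambda)\le F(\lambda)-\lambda D(\lambda)\le I-\lambda\{D(\lambda)-\rho^2\}. \tag{11}$$

In particular, $\limsup_{\lambda\to\infty}D(\lambda)\le\rho^2$. The function $D$ is continuous by dominated convergence, since the conditional distortion decreases in $\lambda$.

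Consider the experiment that observes the first $k$ batches and $Z_\lambda$. Its score for $t_i$ is the score of the batches plus

$$2\lambda\langle\phi_i,Z_\lambda-E(Z_\lambda\mid R_k)\rangle.$$

The two terms are uncorrelated, so $E\operatorname{tr}\mathcal I(t)\le pmk+4\lambda^2D(\lambda)$. The estimator $Q_k+Z_\lambda$ of $\theta$ has risk $D(\lambda)$. Thus (10) gives

$$p^2\le(pmk+\mathcal I_0)D(\lambda)+4\lambda^2D(\lambda)^2.$$

At $\lambda=0$ this yields $D(0)\ge8\rho^2$, so $D(\lambda)=4\rho^2$ for some $\lambda$. For that value it yields $\lambda\rho^2\ge p/\sqrt{128}$. By (11), $\mathcal R_k(2\rho)\le I-3\lambda\rho^2\le I-p/4$. □

### Proof of Theorem 3

*Part 1.* Applied to the data alone, (10) gives risk at least $c/K$. We may therefore assume $v<1/600$.

Choose $\ell$ with $16^{\ell-1}<K\le16^\ell$. Put $k_i=16^i$ for $i<\ell$ and $k_\ell=K$. Write $\mathcal R^i=\mathcal R_{k_i}$ and $\sigma_i=B4^{-i}$. On the block $(k_i,k_{i+1}]$, Lemma 2 applies with $\Gamma\le3$ and $\sigma\le\sigma_i$. Fix $i_0\ge0$ with $16\sigma_{i_0}^2\mathcal I_0\le p^2$.

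We first show that the description length of the error grows at the resolutions $4\sigma_i$. Let $i_0\le i\le\ell-2$. Since $8\sigma_i^2pmk_{i+1}=128v^2p^2\le p^2/2$, Lemma 3 gives

$$\mathcal R^{i+1}(2\sigma_i)\le\mathcal R^{i+1}(\sigma_i)-p/4.$$

Lemma 2 with $\rho=a=2\sigma_i$ has $\tau\le4\sigma_i$, and gives

$$\mathcal R^i(4\sigma_i)\le\mathcal R^{i+1}(2\sigma_i)+18mB^2.$$

Now $18mB^2=18v^2p\le p/8$ and $\sigma_i=4\sigma_{i+1}$. Adding the inequalities and iterating, we obtain

$$\mathcal R^{i_1}(4\sigma_{i_1})\ge(i_1-i_0)p/8\qquad(i_0\le i_1\le\ell-1). \tag{12}$$

Take $i_1=i_0+1+\lfloor576v\ell\rfloor$, which is at most $\ell-1$ for large $K$.

Next we show that the remaining blocks cannot erase this description length when the resolution shrinks slowly. For $i_1\le i\le\ell$, put

$$r_i=\sigma_{i_1}(1+v)^{-(i-i_1)/2}+2\sigma_i.$$

Apply Lemma 2 to block $i$ with $\rho=r_{i+1}$ and $a^2=v\rho^2$. Then $\tau\le\sqrt{1+v}\,r_{i+1}+\sigma_i\le r_i$. Also $\tau\le4\rho$, because $\rho\ge\sigma_i/2$. Therefore

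$$\mathcal R^i(r_i)\le\mathcal R^{i+1}(r_{i+1})+72mB^2/v=\mathcal R^{i+1}(r_{i+1})+72vp.$$

Since $r_{i_1}\le4\sigma_{i_1}$, (12) gives

$$\mathcal R_K(r_\ell)\ge(i_1-i_0)p/8-72vp\ell>0.$$

Consequently,

$$E\|R_K\|^2>r_\ell^2\ge B^216^{-i_1}e^{-v\ell}\ge cK^{-577v},$$

where $c>0$ does not depend on $K$.

*Part 2.* Put $\lambda=\min\{1,v/3\}$. Set $h_k=0$ for $k\le k_0$, and afterwards

$$h_k=\frac\lambda m\sum_{i\in\text{batch }k}\{Y_i-Q_{k-1}(W_i)\}\sum_{a\le p}\phi_a(W_i)\phi_a.$$

The conditional mean of $h_k$ is $\lambda(\theta-Q_{k-1})$. With $e_k=E_\theta\|Q_k-\theta\|^2$, we have

$$E_\theta\|h_k\|^2\le\lambda^2\{e_{k-1}+(p/m)(1+e_{k-1})\}.$$

For large $k_0$ and $k>k_0$, it follows that

$$e_k\le\Big(1-\frac{3\lambda}{2k}\Big)e_{k-1}+\frac{C}{k^2}.$$

As $e_{k_0}\le1$, this gives $e_k\le2$ when $k_0$ is large, and $e_k=O(k^{-\lambda})$ by induction. Finally, $E_\theta\|h_k\|^2\le\lambda^2(2+3p/m)\le2+B^2/3\le B^2$, so (M) holds.

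*Part 3.* The set in question is the union over integers $q\ge1$ of

$$G_q=\{\theta\in\Theta:\ E_\theta\|Q_K-\theta\|^2\le K^{-1/q}\text{ for all }K\ge q\}.$$

The risk is the supremum over $x>0$ of the continuous functions $\theta\mapsto E_\theta\min\{x,\|Q_K-\theta\|^2\}$. Hence $G_q$ is closed. If it had relative interior, then by convexity of $\Theta$ it would contain a $p$-dimensional ball for every $p$. Part 1, applied to such a ball with $600v<1/q$, rules this out. □
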